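# How far can the posterior of the sparse stochastic block model be cooled?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the powers $\mu^\beta$, $1\le\beta<\infty$, of the posterior in the sparse assortative two-community stochastic block model. The average degree $d$, the signal-to-noise ratio $\kappa$ and the power $\beta$ are fixed, and $\kappa$ exceeds an absolute constant. If $\kappa\le\log d-C$, we prove that replica symmetry first fails at a value of $\beta$ within absolute constant factors of $e^{\kappa/2}/\sqrt\kappa$. If $\kappa\ge\log d+C$, it never fails. For known rational parameters we also give a polynomial-time sampler with vanishing expected total variation error. It works for $\beta\le c\,e^{\kappa/2}/\sqrt\kappa$ at every degree, and for every fixed $\beta$ when $\kappa\ge\log d+C$. The main tool is a cavity inequality, valid at every $\beta\ge1$, which bounds the probability that two samples disagree on a prescribed set. Symmetry breaking is proved by showing that a replica-symmetric phase would have negative entropy.

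**Contents**

1. Introduction
2. A cavity inequality for vertex sets
3. The disagreement set of two replicas
4. Variance bounds on the disagreement set
5. Cooling in the symmetric regime
6. The entropy of a replica-symmetric phase

## 1 Introduction

Raising a posterior to a power $\beta>1$ moves it towards its modes. This is the path along which simulated annealing approaches maximum likelihood. At $\beta=1$ the hidden labels are themselves a posterior sample, and much of the theory of Bayesian inference rests on that symmetry. It is lost as soon as $\beta>1$. We ask how much further the block model posterior can be cooled before it becomes a glass, and whether it can be sampled along the way.

Let $X_1,\dots,X_n$ be independent uniform signs, and fix $a>b>0$. Given $X$, the graph $G$ contains each pair $uv$ independently, with probability $a/n$ if $X_u=X_v$ and $b/n$ otherwise. Put

$$d=\frac{a+b}2,\qquad \theta=\frac{a-b}{a+b},\qquad \kappa=d\theta^2 .$$

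Write $L_s(g)=\mathbb P(G=g\mid X=s)$. The *cooled posterior* is the law $\nu_\beta(s)\propto L_s(G)^\beta$, so $\nu_1$ is the posterior. If $A$ is the adjacency matrix, then

$$\nu_\beta(s)\propto\exp\Big\{\frac t2\,s^{\mathsf T}Bs\Big\},\qquad B=A-\frac{\lambda_n}{n}\mathbf 1\mathbf 1^{\mathsf T},\qquad t=\beta J_n, \tag{1.1}$$

where

$$J_n=\frac12\log\frac{a(n-b)}{b(n-a)},\qquad \lambda_n=\frac{n}{2J_n}\log\frac{n-b}{n-a}.$$

Two samples $\sigma,\tau$ drawn independently from $\nu_\beta$ given $G$ are called *replicas*. We say that $\nu_\beta$ is *replica symmetric* if

$$\mathbb E_G\operatorname{Var}_{\nu_\beta\otimes\nu_\beta}\big(|\sigma\cdot\tau|/n\big)\longrightarrow0\qquad(n\to\infty). \tag{1.2}$$

This says that $\nu_\beta$ consists of one pure state and its negative.

### 1.1 Main results

The answer is governed by the single number

$$\Xi=\Xi(\beta)=\min\{\beta\sqrt\kappa,\ \sqrt d\}\;e^{-\kappa/2}.$$

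**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds for fixed $a>b>0$ with $\kappa\ge C$ and fixed $\beta\in[1,\infty)$.*

*(i) If $\Xi\le c$, then $\nu_\beta$ is replica symmetric. If moreover $a,b,\beta$ are known rationals, there is an algorithm whose output law $\widehat\nu_G$ satisfies*

$$\mathbb E_G\,\mathrm{TV}(\widehat\nu_G,\nu_\beta)=o(1).$$

*Its running time on every graph is bounded by a polynomial in $n$, which may depend on $a,b,\beta$.*

*(ii) If $\Xi\ge C$ and $\beta\le1/\theta$, then $\nu_\beta$ is not replica symmetric.*

Let $\beta_*$ be the infimum of the $\beta\ge1$ at which (1.2) fails, with $\beta_*=\infty$ if there are none. The function $\Xi$ is linear up to $\beta=1/\theta$ and equals $\sqrt d\,e^{-\kappa/2}$ from there on. Theorem 1.1 therefore locates $\beta_*$.

**Corollary 1.2.** *There are absolute $c,C>0$ such that, for $\kappa\ge C$,*

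$$c\,\frac{e^{\kappa/2}}{\sqrt\kappa}\le\beta_*\le C\,\frac{e^{\kappa/2}}{\sqrt\kappa}\quad\text{if }\kappa\le\log d-C,\qquad\quad \beta_*=\infty\quad\text{if }\kappa\ge\log d+C.$$

Outside a bounded window of $\kappa$, the sampler thus reaches the first transition up to a constant factor in temperature. The estimate behind it remains true beyond the transition. Write $d_\pm(s,s')$ for the Hamming distance from $s$ to the nearer of $\pm s'$.

**Theorem 1.3.** *There are absolute $C,C_1$ such that, for $\kappa\ge C$ and every fixed $\beta\ge2$, two replicas satisfy*

$$d_\pm(\sigma,\tau)\le C_1e^{-\kappa}(1+1/\Xi)\,n$$

*with probability $1-o(1)$.*

In particular, the competing states in Theorem 1.1(ii) differ on only an $O(e^{-\kappa})$ fraction of the vertices.

Part (ii) of Theorem 1.1 means that the expression in (1.2) has positive upper limit. We do not prove this for $\beta>1/\theta$, and we do not claim that sampling is computationally hard beyond $\beta_*$. The constants are not optimized.

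### 1.2 Related work

The closest result is [SBM26], which samples $\nu_1$ in polynomial time when $\kappa$ exceeds an absolute constant. For small $\theta$ it cools from $\beta\asymp\kappa^{-1/2}$ to $\beta=1$, using weak Poincaré inequalities obtained from the disagreement set of two replicas. For $\kappa\ge C(1+\log d)$ it uses a separate construction.

We take three things from that paper: the sampler at $\beta=1$, the reduction to disagreement sets together with the bound on edge odds under the replica law, and a variance estimate that builds on Liu, Mohanty, Rajaraman, and Wu [LMRW24]. Its bound on the disagreement set comes from comparing each replica with $X$, so it cannot fall below the error rate of recovery. Theorem 1.3 removes this obstacle. Corollary 1.2 shows that $\kappa\approx\log d$ is an actual phase boundary.

At zero temperature, Coja-Oghlan [CO06] finds minimum bisections in the planted model, and Coja-Oghlan, Cooley, Kang, and Skubch [CCKS15] compute their width. Both require $\kappa$ to be a sufficiently large multiple of $\log d$. Zhang and Moore [ZM14] used nonrigorous cavity calculations to describe a passage from a retrieval phase to a spin-glass phase in the closely related Gibbs measure for modularity.

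The dense analogue of our transition is the de Almeida–Thouless line of the Sherrington–Kirkpatrick model [AT78], beyond which Toninelli [Ton02] proved symmetry breaking by interpolation. Low-temperature sampling of dense Gaussian models with a strong field or a planted signal is studied in [BER26, KSTZ26, Li26, PS26]. Our model has bounded average degree, and the boundary at $\log d$ has no dense counterpart.

Negative entropy was the original objection to the replica-symmetric solution of Sherrington and Kirkpatrick [SK75]. We turn it into a proof using the scheme of Aizenman, Sims, and Starr [ASS03]. The passage from replica symmetry to a Bethe formula follows ideas of [BC16, CP18]. We prove the version needed here, which includes the planted labels and the dense term in (1.1).

### 1.3 Proof overview

**Disagreement.** If two replicas disagree exactly on $U$, their interaction energies between $U$ and its complement are opposite. One of the two is therefore nonpositive. We show that this is unlikely unless the vertices of $U$ receive small fields from the system with $U$ deleted. Given a configuration of that system, these fields are independent. The resulting product bound is strong enough to sum over all $U$, with no logarithmic loss.

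**Sampling.** Given their disagreement set $V$, the replicas define an Ising model on $V$. When $\beta\theta$ is small, its effective squared interaction strength is $\beta^2\kappa|V|/n$, which Theorem 1.3 bounds by $O(\Xi+\Xi^2)$. When $\beta\theta$ is bounded below and $\Xi$ is small, the same product bound shows that $G[V]$ has logarithmic components. Both cases yield a weak Poincaré inequality, and annealing from $\beta=1$ succeeds.

**Symmetry breaking.** Under (1.2), the entropy is controlled by a vertex entropy minus a mutual information on edges. If $q$ is the mean variance of a spin, the first term is $O(q)$ and the second is at least $c\beta^2\kappa q^2$. A local limit estimate gives $\beta^2\kappa q\ge c\,\Xi$. For large $\Xi$ the difference is negative, which is impossible.

### 1.4 Notation and external inputs

The letters $c,C$ denote absolute constants that may change between lines. We always assume that $\kappa$ exceeds a large absolute constant and that $n$ is large in terms of the fixed parameters. Set

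$$p=\frac{e^{-\kappa/2}}{\sqrt d},\qquad \delta_0=e^{3-\kappa/2},\qquad \ell_n=\lceil20\log n\rceil,\qquad M(s)=\sum_us_u .$$

Then $\Xi=\min\{\beta\theta,1\}\,dp$ and $dp^2=e^{-\kappa}$. We have $J_n\ge\theta$, $J_n\to\operatorname{arctanh}\theta$ and $\lambda_n\to d\theta/\operatorname{arctanh}\theta$. Hence

$$d-2\kappa\le\lambda_n\le d. \tag{1.3}$$

A function is *even* if $f(-s)=f(s)$. The configuration $s^u$ is $s$ with coordinate $u$ reversed, and

$$\mathcal D_\nu(f)=\sum_u\mathbb E_\nu\big(f(s)-f(s^u)\big)^2 .$$

We use the following two results from [SBM26], and only in the proof of Theorem 1.1(i).

**Lemma 1.4** ([SBM26], Theorem 1.1 and Lemma 2.3)**.**

*(i) For rational $a>b>0$ with $\kappa\ge C$, an algorithm with polynomial worst-case running time samples $\nu_1$ with expected total variation error $o(1)$.*

*(ii) Let $P$ be the random-scan heat-bath kernel of a sign-symmetric law $\nu$, with Dirichlet form $\mathcal E$. Suppose that $K\ge1$ and $\operatorname{Var}_\nu f\le K\mathcal E(f,f)+\zeta$ for all even $f$ with values in $[0,1]$. If $\nu'\le e\nu$ is sign-symmetric, then*

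$$\mathrm{TV}(\nu'P^T,\nu)^2\le e\,(e^{-T/K}+\zeta).$$

**Lemma 1.5** ([SBM26], Lemmas 4.1 and 4.3, display (4.3), and Proposition 3.3)**.** *There is an absolute $L_*\ge3$ with the following property. Consider a random graph on $m$ vertices in which, for some fixed ordering, each edge has conditional probability in $[p_-,p_+]\subset(0,1)$ given the earlier ones. Fix $p_0\in[p_-,p_+]$, and put $D=1024\lceil\max\{L_*,mp_+\}\rceil$ and $\mathbf J=\mathbf 1\mathbf 1^{\mathsf T}-I$. Let $m$ be large in terms of $D$.*

*With probability at least $1-3m^{-32}$, the edges can be split into graphs $G_0,G_1$, and there is a set $\Lambda$ containing all endpoints of edges of $G_0$ and all isolated vertices of $G_1$, such that the following hold.*

*(a) The adjacency matrix $A_0$ of $G_0$ satisfies $\|A_0-p_0\mathbf J\|\le C\sqrt D+64m(p_+-p_-)$.*

*(b) The components of $G_1$ have at most $m^{1/8}$ vertices. The squared sizes of the nonsingleton components sum to at most $e^{-D/16}m$.*

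*(c) Let $K,K',E$ be symmetric matrices with zero diagonal, with $K$ supported on $\Lambda\times\Lambda$ and $K'$ on $G_1$. For components $Q,Q'$ of $G_1$, put $W_{QQ'}=\sum_{u\in Q,v\in Q'}|E_{uv}|$. Suppose that*

$$\|K\|\le4^{-99},\qquad \max|K'_{uv}|\le\frac1{2\sqrt D},\qquad \max_QW_{QQ}\le1,\qquad \sum_{Q\ne Q'}W_{QQ'}^2\le\frac14 .$$

*Then the law proportional to $\exp\{s^{\mathsf T}(K+K'+E)s/2\}$ satisfies*

$$\operatorname{Var}f\le Cm^{1184/D}\sum_u\mathbb E\operatorname{Var}(f\mid s_{-u}).$$

## 2 A cavity inequality for vertex sets

We first confine every cooled posterior to a neighborhood of $\pm X$, using the likelihood affinity as in [SBM26, Lemma 2.1]. Put $\mathcal N=\{s:d_\pm(s,X)<\delta_0n\}$.

**Lemma 2.1.** *With probability $1-o(1)$, we have $\nu_\beta(\mathcal N^c)\le e^{-\delta_0n/2}$ for all $\beta\ge1$.*

*Proof.* If $s$ differs from $X$ in $k$ places, then $k(n-k)$ edge probabilities change. Each contributes affinity at most $1-(\sqrt a-\sqrt b)^2/(2n)\le e^{-\kappa/(2n)}$. Thus

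$$\mathbb E\sum_{s\notin\mathcal N}\sqrt{L_s(G)/L_X(G)}\le2\sum_{\delta_0n\le k\le n/2}\exp\Big\{k\Big[\log\frac{en}k-\frac\kappa2\Big(1-\frac kn\Big)\Big]\Big\}.$$

The bracket is convex in $k$ and at most $-1$ at both endpoints, so the right side is at most $4e^{-\delta_0n}$. By Markov's inequality, the random sum is at most $e^{-\delta_0n/2}$ with probability $1-o(1)$. On this event each likelihood ratio in the sum is below one. Therefore $\nu_\beta(s)\le(L_s/L_X)^\beta\le(L_s/L_X)^{1/2}$ for $s\notin\mathcal N$. □

Let $\mathcal G$ be the event on which Lemma 2.1 holds, $|M(X)|\le n^{2/3}$, the graph has at most $dn$ edges and maximum degree at most $\log n$, and no $\ell_n$ vertices span more than $2\ell_n$ edges. Chernoff bounds give the middle three properties. The last fails with probability at most $n^{\ell_n}(a\ell_n^2/n)^{2\ell_n}$. Hence $\mathbb P(\mathcal G)=1-o(1)$.

For the rest of this section, condition on an $X$ with $|M(X)|\le n^{2/3}$, and fix a set $U$ of size $j\le2\delta_0n$. Let $\mathcal Y$ consist of the $y\in\{\pm1\}^{U^c}$ within distance $\delta_0n$ of $\pm X_{U^c}$. Define

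$$\varphi_u(y)=\sum_{v\notin U}B_{uv}y_v,\qquad \Gamma_U(s)=\sum_{u\in U}s_u\varphi_u(s_{U^c}),\qquad \Omega_U=\max_{x\in\{\pm1\}^U}|x^{\mathsf T}B_{UU}x| .$$

Thus $\varphi_u$ is the field that $u$ receives from outside $U$. The even function $\Gamma_U$ is the interaction between $U$ and its complement.

**Lemma 2.2.** *For $u\in U$, $y\in\mathcal Y$ and $\theta\le\alpha\le2$,*

$$\mathbb E\,e^{-\alpha|\varphi_u(y)|}\le q_\alpha:=\begin{cases}Cp/\alpha,&\alpha\ge2\theta,\\ Ce^{-\kappa/2},&\alpha<2\theta.\end{cases}$$

*Proof.* Changing the signs of $X$ and $y$ if necessary, assume that $X_u=1$ and that $y$ is close to $X_{U^c}$. With sums over $v\notin U$, the quantities $n^{-1}\sum X_v$, $n^{-1}\sum y_v$ and $1-n^{-1}\sum X_vy_v$ are all $O(\delta_0)$. By (1.3), $|\theta\lambda_n-d\sinh\theta|\le C\kappa$. Writing $\varphi=\varphi_u(y)$, we obtain

$$\begin{aligned}\log\mathbb E e^{-\theta\varphi}&\le\frac{\theta\lambda_n}n\sum_vy_v+\frac dn\sum_v(1+\theta X_v)(\cosh\theta-1-y_v\sinh\theta)\\&=d(\cosh\theta-1-\theta\sinh\theta)+O(\kappa\delta_0)\le-\frac\kappa2+1 .\end{aligned}$$

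This proves the second case.

Under the law tilted by $e^{-\theta\varphi}$, the edges at $u$ remain independent. At least $n/3$ vertices have $X_v=y_v=1$, and their common tilted edge probability lies between $d/(2n)$ and $2d/n$. The number of such neighbors is binomial with variance at least $cd$. Every atom of $\varphi$ therefore has tilted mass at most $C/\sqrt d$. Removing the tilt gives

$$\mathbb P(\varphi=z)\le Cp\,e^{\theta z}.$$

The variable $\varphi$ takes values in a translate of $\mathbb Z$. For $2\theta\le\alpha\le2$, the sum of $e^{\theta z-\alpha|z|}$ over this translate is at most $C/\alpha$. □

The next inequality makes no assumption about the structure of the Gibbs measure outside $U$. Its use of a fractional power is the device familiar from Gallager's coding bound [Gal65].

**Proposition 2.3.** *For $\gamma\ge0$ and $\theta\le\alpha\le\min\{t,2\}$,*

$$\mathbb E\big[\nu_\beta\{s\in\mathcal N:\Gamma_U(s)\le\gamma\}\ \big|\ X,\,G[U]\big]\le e^{\alpha(\gamma+\Omega_U)}(2q_\alpha)^j .$$

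*Proof.* Let $\langle\cdot\rangle$ denote expectation under the law on $\mathcal Y$ proportional to $\exp\{t\,y^{\mathsf T}B_{U^cU^c}y/2\}$, and let $Z'$ be its normalizing constant. Put $\Phi(y)=\sum_{u\in U}|\varphi_u(y)|$.

Every $s\in\mathcal N$ has $s_{U^c}\in\mathcal Y$. The event in question therefore has total weight at most $2^je^{t\gamma+t\Omega_U/2}Z'$ in (1.1). To bound the partition function from below, take each $y\in\mathcal Y$ and align every spin in $U$ with its field. These configurations have total weight at least $e^{-t\Omega_U/2}Z'\langle e^{t\Phi}\rangle$.

A probability is bounded by its own $(\alpha/t)$-th power. Jensen's inequality now gives

$$\nu_\beta\{s\in\mathcal N:\Gamma_U\le\gamma\}\le2^je^{\alpha(\gamma+\Omega_U)}\langle e^{t\Phi}\rangle^{-\alpha/t}\le2^je^{\alpha(\gamma+\Omega_U)}\langle e^{-\alpha\Phi}\rangle .$$

Neither $\langle\cdot\rangle$ nor $\Omega_U$ depends on the edges between $U$ and $U^c$. For fixed $y$, the fields $\varphi_u(y)$ use disjoint sets of these edges and are independent. Averaging over these edges and applying Lemma 2.2 completes the proof. □

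## 3 The disagreement set of two replicas

Given replicas $\sigma,\tau$, let $\tau'$ be the member of $\{\tau,-\tau\}$ nearer to $\sigma$, with $\tau'=\tau$ in a tie. Put $V=\{u:\sigma_u\ne\tau'_u\}$. Probabilities now refer to the joint law of $X,G,\sigma,\tau$. If both replicas lie in $\mathcal N$, then $|V|\le2\delta_0n$. On $\mathcal G$, this fails with conditional probability at most $2e^{-\delta_0n/2}$.

**Proposition 3.1.** *For a sufficiently large absolute $C_1$, put $\rho=C_1e^{-\kappa}(1+1/\Xi)$. Uniformly in $\beta\ge2$,*

$$\mathbb P(\mathcal G,\ |V|>\rho n)\le n^{-20}.$$

*Proof.* If $V=U$, then $\Gamma_U(\sigma)=-\Gamma_U(\tau)$, so one replica has $\Gamma_U\le0$. Let $j=|U|=\delta n$ with $\rho<\delta\le2\delta_0$, and take

$$\alpha=\min\{t,\ 2,\ (d\delta)^{-1/2}\}.$$

Since $\beta\ge2$ and $\kappa\delta\le1/4$, we have $\alpha\ge2\theta$.

Fix $x\in\{\pm1\}^U$ and condition on $X$. By (1.3), the mean of $x^{\mathsf T}B_{UU}x$ has absolute value at most $3d\theta\delta j+2d$. Its product with $\alpha$ is at most $3\sqrt{\kappa\delta}\,j+4d\le j$. The centered form is a sum of independent centered Bernoulli variables with coefficients $\pm2$. Its logarithmic moment generating function at $\pm\alpha$ is at most $C\alpha^2d\delta j\le Cj$. Summing over $x$ and the two signs gives $\mathbb E[e^{\alpha\Omega_U}\mid X]\le C^j$.

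There are at most $(e/\delta)^j$ sets of size $j$. Also $p/\alpha\le e^{-\kappa}/\Xi+\sqrt{e^{-\kappa}\delta}$. Proposition 2.3 with $\gamma=0$ yields

$$\mathbb P(\mathcal G,\ \sigma,\tau\in\mathcal N,\ |V|=j)\le\Big(\frac{Cp}{\alpha\delta}\Big)^j\le C^j\bigg(\frac{e^{-\kappa}}{\Xi\delta}+\sqrt{\frac{e^{-\kappa}}\delta}\bigg)^j\le2^{-j}$$

when $C_1$ is large. Sum over $j>\rho n\ge e^{-\kappa}n$. □

This proves Theorem 1.3. Applying Proposition 2.3 to one component at a time gives a stronger conclusion when single edges interact strongly.

**Proposition 3.2.** *Fix $c_0\in(0,1)$. If $\Xi$ is small enough and $\kappa$ is large enough in terms of $c_0$, then uniformly over $\beta\ge1$ with $\beta\theta\ge c_0$,*

$$\mathbb P\big(\mathcal G,\ G[V]\text{ has a component with more than }\ell_n\text{ vertices}\big)\le n^{-17}.$$

*Proof.* Take $\alpha=\min\{t,2\}$, and note that $dp\le\Xi/c_0$.

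If $\beta\ge2$, then $dq_\alpha\le C\Xi/c_0^2$ and $d\rho\le C_1(\Xi+\Xi^2)/c_0^2$. If $\beta<2$, then $\theta>c_0/2$, so $d\le4\kappa/c_0^2$, and both $dq_\alpha$ and $d\delta_0$ tend to zero as $\kappa$ grows. In either case $dq_\alpha$ can be made smaller than any given absolute constant. Moreover, on $\mathcal G$ and outside probability $2n^{-20}$, both replicas lie in $\mathcal N$ and $|V|\le n/d$.

On this event, let $U$ be a component of $G[V]$, of size $j$. No edge joins $U$ to $V\setminus U$. Therefore

$$\Gamma_U(\sigma)+\Gamma_U(\tau)=-\frac{2\lambda_n}n\sum_{u\in U}\sum_{v\in V\setminus U}\sigma_u\sigma_v\le2j,$$

and one replica has $\Gamma_U\le j$.

For a fixed set $U$ of size $j\le n/d$, we have $\Omega_U\le2e(U)+j$, where $e(U)$ counts its internal edges. Summing over spanning trees gives

$$\mathbb E\big[\mathbf 1_{\{G[U]\text{ connected}\}}e^{4e(U)}\,\big|\,X\big]\le j^{j-2}\Big(\frac{2e^4d}n\Big)^{j-1}\Big(1+\frac{2e^4d}n\Big)^{j^2/2}\le C^jj^{j-2}\Big(\frac dn\Big)^{j-1}.$$

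Apply Proposition 2.3 with $\gamma=j$ and sum over the $\binom nj$ sets. Components of size $j$ contribute probability at most $n(Cdq_\alpha)^j\le ne^{-j}$. The sum over $j>\ell_n$ is at most $n^{-19}$. □

## 4 Variance bounds on the disagreement set

Condition on $G$, on $V$ with $|V|<n/2$, and on the common spins $y$ of $\sigma$ and $\tau'$ outside $V$. The aligned pair is then $((y,s),(y,-s))$. The crossing terms in (1.1) cancel between the replicas, so $s$ has law

$$Q_V(s)\propto\exp\{t\,s^{\mathsf T}B_{VV}s\},\qquad s\in\{\pm1\}^V. \tag{4.1}$$

In this section $\beta$ ranges over a fixed bounded interval $[1,\bar\beta]$. Let $k=k(a,b,\bar\beta)$ be a sufficiently large constant. Call $V$ *good* if $|V|<n/2$ and

$$\mathbb E_{Q_V}\Psi^2\le n^k\,\mathcal D_{Q_V}(\Psi)+n^{-16}\qquad\text{for all odd }\Psi\text{ with }|\Psi|\le1, \tag{4.2}$$

$$\mathbb E_{Q_V}(w\cdot s)^2\le n^{7/4}\qquad\text{for all }w\in[-1,1]^V. \tag{4.3}$$

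### 4.1 Small components

The dense term in $B$ couples the components of $G[V]$. We control it by reversing them in a random order.

**Lemma 4.1.** *If $|V|<n/2$ and each component of $G[V]$ has at most $\ell_n$ vertices and $2\ell_n$ edges, then $V$ is good.*

*Proof.* Implicit constants in this proof may depend on $a,b,\bar\beta$. Write $Q_V\propto Q_0\chi$, where $\chi(s)=\exp\{-t\lambda_nM(s)^2/n\}\le1$. The law $Q_0$ is a product of sign-symmetric laws on the components. Thus $\mathbb E_{Q_0}M^2\le n\ell_n$, and Jensen's inequality gives $\mathbb E_{Q_0}\chi\ge n^{-O(1)}$. It follows that

$$Q_V\le n^{O(1)}\chi\,Q_0. \tag{4.4}$$

Hoeffding's inequality gives $Q_0\{|w\cdot s|>n^{2/3}\}\le2e^{-n^{1/3}/(2\ell_n)}$, which proves (4.3). By (4.4), there is also an $R=O(\sqrt{n\log n})$ with $Q_V\{|M|>R\}\le n^{-16}$.

Fix $s$ with $|M(s)|\le R$, and let $x_i$ be its total spin on the $i$th component. Give the components independent uniform times $T_i\in[0,1]$. Pass from $s$ to $-s$ by reversing the components in order of their times, one vertex at a time in a fixed order. After the components with $T_i\le r$ have been reversed, the magnetization is $(1-2r)M(s)-2Y_r$, where

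$$Y_r=\sum_ix_i(\mathbf 1_{\{T_i\le r\}}-r).$$

The process $Y_r/(1-r)$ is a martingale. Doob's inequality on $[0,1/2]$ and time reversal give $\mathbb E\sup_rY_r^2\le8\sum_ix_i^2\le8n\ell_n$. Call the order *admissible* for $s$ if $\sup_r|Y_r|\le4\sqrt{n\ell_n}$. This has probability at least $1/2$.

Along an admissible path, every configuration $s'$ has $|M(s')|=O(\sqrt{n\log n})$, so $\chi(s')\ge n^{-O(1)}$. At most one component is partly reversed, and it has at most $2\ell_n$ edges. Hence $Q_V(s)\le n^{O(1)}Q_V(s')$.

Write $2\Psi(s)=\Psi(s)-\Psi(-s)$ as a sum of increments along the path, apply Cauchy–Schwarz, and average over admissible orders. For a fixed order and vertex $u$, the map from $s$ to the configuration just before $u$ is reversed is a bijection. Therefore

$$\mathbb E_{Q_V}[\Psi^2;\,|M|\le R]\le n^{O(1)}\mathcal D_{Q_V}(\Psi),$$

which proves (4.2). □

### 4.2 Weak interactions

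For small $\beta\theta$ we follow the proof of [SBM26, Proposition 6.1], keeping track of the dependence on $\beta>1$.

**Lemma 4.2.** *There is an absolute $c_0\in(0,1)$ such that, whenever $\beta\theta\le c_0$,*

$$\mathbb P\big(\beta^2\kappa|V|\le c_0n,\ V\text{ is not good}\big)\le3n^{-16}.$$

*Proof.* Put $\varepsilon=\beta\theta$, so that $t\le2\varepsilon$. With $Z_\beta(g)=\sum_sL_s(g)^\beta$, the triple $(G,\sigma,\tau)$ has mass function

$$2^{-n}Z_1(g)\,L_\sigma(g)^\beta L_\tau(g)^\beta/Z_\beta(g)^2 .$$

Adding an edge multiplies each $L_s$ by $r_-=b/(n-b)$ or by $r_+=a/(n-a)$. Given the replicas and all other edges, the odds of an edge therefore lie between $r_-(r_-/r_+)^{2\beta}$ and $r_+(r_+/r_-)^{2\beta}$. Condition on the replicas, and put $m=|V|$. The successive edge probabilities of $G[V]$ lie between the values $p_\pm=(1\pm C\varepsilon)d/n$.

Suppose first that $m<\sqrt n$. Counting trees shows that a component with at least $40$ vertices exists with probability $O_d(m(m/n)^{39})=O_d(n^{-19})$. If there is none, Lemma 4.1 applies.

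Now suppose that $m\ge\sqrt n$ and that $z:=\varepsilon^2dm/n=\beta^2\kappa m/n\le c_0$. Apply Lemma 1.5 with $p_0=d/n$. Its parameter satisfies $dm/n\le D\le C(1+dm/n)$, so it takes finitely many values, and $\varepsilon\sqrt D\le C(\varepsilon+\sqrt z)$. The failure probability is at most $3n^{-16}$.

Let $\Pi$ be the coordinate projection onto $\Lambda$, and let $A_1$ be the adjacency matrix of $G_1$. Apart from its diagonal, the matrix $2tB_{VV}$ is the sum of

$$K=2t\Big(A_0-\frac{\lambda_n}n\Pi\mathbf J\Pi\Big),\qquad K'=2tA_1,\qquad E=-\frac{2t\lambda_n}n(\mathbf J-\Pi\mathbf J\Pi).$$

Since $A_0=\Pi A_0\Pi$, part (a) and (1.3) give

$$\|K\|\le C\varepsilon\Big(\sqrt D+\frac{\varepsilon dm}n+\frac{\kappa m}n\Big)\le C(\varepsilon+\sqrt z+z),\qquad \sqrt D\max|K'_{uv}|\le C(\varepsilon+\sqrt z).$$

The entries of $E$ are at most $4\varepsilon d/n$ in absolute value, and they vanish between singleton components. Part (b) gives

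$$\max_QW_{QQ}=o(1),\qquad \sum_{Q\ne Q'}W_{QQ'}^2\le C\varepsilon^2(dm/n)^2e^{-D/16}\le C\varepsilon^2 .$$

For small $c_0$, part (c) therefore applies to $Q_V$. As $D\ge3072$, we obtain

$$\operatorname{Var}_{Q_V}f\le C\sqrt n\sum_u\mathbb E\operatorname{Var}(f\mid s_{-u}).$$

Odd functions have mean zero under $Q_V$, so (4.2) and (4.3) follow. □

## 5 Cooling in the symmetric regime

We first restate (1.2). Let $\nu_\beta^+$ be $\nu_\beta$ conditioned on $s\cdot X>0$, with mean vector $m$ and covariance matrix $\Sigma$. On $\mathcal G$, the law of $|\sigma\cdot\tau|$ under $\nu_\beta^{\otimes2}$ is within $o(1)$ in total variation of the law of $\sigma\cdot\tau$ under $(\nu_\beta^+)^{\otimes2}$. The variance of the latter is $\|\Sigma\|_{\mathrm F}^2+2m^{\mathsf T}\Sigma m$, and $0\le m^{\mathsf T}\Sigma m\le n\|\Sigma\|_{\mathrm F}$. Consequently,

$$\nu_\beta\text{ is replica symmetric}\iff\|\Sigma\|_{\mathrm F}/n\to0\text{ in probability}. \tag{5.1}$$

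For any law on $\{\pm1\}^n$ we also have

$$\|\Sigma\|_{\mathrm F}^2=\mathbb E\,(s-m)^{\mathsf T}\Sigma(s-m)\le4\max_{w\in[-1,1]^n}w^{\mathsf T}\Sigma w. \tag{5.2}$$

*Proof of Theorem 1.1(i).* Write $\bar\beta$ for the target value. Since $\Xi$ is nondecreasing, $\Xi(\beta)\le c$ throughout $[1,\bar\beta]$. Fix $c_0$ as in Lemma 4.2, and then take $c$ small and $\kappa$ large. We claim that

$$\mathbb P(\mathcal G,\ V\text{ is not good})\le4n^{-16}\qquad(1\le\beta\le\bar\beta). \tag{5.3}$$

If $\beta\theta\ge c_0$, this follows from Proposition 3.2 and Lemma 4.1. If $\beta\theta<c_0$ and $\beta\ge2$, then $\beta^2\kappa\rho=C_1(\Xi^2+\Xi)\le c_0$, so Proposition 3.1 and Lemma 4.2 apply. If $\beta\theta<c_0$ and $\beta<2$, use Lemma 4.2 with $|V|\le2\delta_0n$ and $8\kappa\delta_0\le c_0$.

Let $\zeta_\beta(G)$ be $n^{-16}$ plus the conditional probability, given $G$, that $V$ is not good. Then $\mathbb E[\mathbf 1_{\mathcal G}\zeta_\beta]\le5n^{-16}$.

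*Replica symmetry.* By (4.3), for every $w\in[-1,1]^n$,

$$\mathbb E\big[(w\cdot(\sigma-\tau'))^2\,\big|\,G\big]\le4n^{7/4}+4n^2\zeta_\beta .$$

When both replicas lie in $\mathcal N$, the vector $\sigma-\tau'$ is, up to sign, the difference of the two replicas oriented towards $X$. On $\mathcal G$, the left side is therefore $2w^{\mathsf T}\Sigma w+o(n^2)$, uniformly in $w$. Now (5.2) and (5.1) give replica symmetry.

*A weak Poincaré inequality.* Let $f$ be even with values in $[0,1]$. Given $G$, we have $\operatorname{Var}_{\nu_\beta}f=\frac12\mathbb E(f(\sigma)-f(\tau'))^2$. For a good $V$, apply (4.2) to $\Psi(s)=f(y,s)-f(y,-s)$. By evenness,

$$(\Psi(s)-\Psi(s^u))^2\le2(f(\sigma)-f(\sigma^u))^2+2(f(\tau)-f(\tau^u))^2 .$$

Averaging over $V$ and $y$ gives

$$\operatorname{Var}_{\nu_\beta}f\le2n^k\mathcal D_{\nu_\beta}(f)+\zeta_\beta .$$

On $\mathcal G$ all degrees are at most $\log n$, so each single-site reversal has heat-bath probability at least $n^{-O(1)}$. The hypothesis of Lemma 1.4(ii) thus holds with $\zeta=\zeta_\beta$ and $K=n^{k'}$, for an integer $k'=k'(a,b,\bar\beta)$.

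*The algorithm.* Sample $\nu_1$ by Lemma 1.4(i), and multiply the result by a fair sign. For $i=1,\dots,n^2$, run $n^{k'+1}$ heat-bath steps at $\beta_i=1+(\bar\beta-1)i/n^2$.

On $\mathcal G$, the log-likelihood has oscillation $O(n)$, so $\nu_{\beta_{i-1}}\le e\,\nu_{\beta_i}$. Markov kernels contract total variation, so the errors of the stages add. By Lemma 1.4(ii) and Jensen's inequality, the expected final error is at most

$$o(1)+\mathbb P(\mathcal G^c)+n^2\sqrt{e\,(e^{-n}+5n^{-16})}=o(1).$$

The number of steps does not depend on the graph. Each update can be implemented to any inverse-polynomial accuracy in polynomial time, and this adds $o(1)$ to the error. □

## 6 The entropy of a replica-symmetric phase

In this section $t=\beta\operatorname{arctanh}\theta$ and $\lambda=d\theta/\operatorname{arctanh}\theta$ denote the limiting coefficients. Let $\pi$ be a probability law of a pair $(x,m)\in\{\pm1\}\times[-1,1]$, with $x$ uniform. It represents the planted label and the mean spin of a vertex. Put

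$$\bar m=\int m\,d\pi,\qquad \omega(m)=\operatorname{arctanh}(m\tanh t),$$

$$[f]_\pi=\iint(1+\theta xx')f(m,m')\,\pi(dx,dm)\,\pi(dx',dm').$$

Draw a uniform sign $x_0$, and then a Poisson process $\{(x_i,m_i)\}$ with intensity $d(1+\theta x_0x)\,\pi(dx,dm)$. Set

$$Y=-t\lambda\bar m+\sum_i\omega(m_i), \tag{6.1}$$

and let $\mathsf T\pi$ be the law of $(x_0,\tanh Y)$. Define

$$\mathcal P=\Big\{\pi:\ \mathsf T\pi=\pi,\ \int(1-xm)\,d\pi\le2\delta_0\Big\}.$$

Let $h(m)$ be the entropy of a sign with mean $m$. Let $I(m,m')$ be the mutual information of the two coordinates under

$$P_{m,m'}(s,s')\propto(1+ms)(1+m's')e^{tss'}.$$

The *Bethe entropy* of $\pi$ is

$$S(\pi)=\int h(m)\,d\pi-\frac d2[I]_\pi .$$

### 6.1 Replica symmetry forces nonnegative Bethe entropy

The following argument does not require the fixed point to be unique.

**Proposition 6.1.** *If $\nu_\beta$ is replica symmetric, then $\sup_{\pi\in\mathcal P}S(\pi)\ge0$.*

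*Proof.* Call a sequence of random laws on $\{\pm1\}^n$ *pure* if its covariance matrix satisfies $\|\Sigma\|_{\mathrm F}=o(n)$ in probability. For $|f|\le1$, put $g_u=\operatorname{Cov}(f,s_u)$. Applying Cauchy–Schwarz to $\operatorname{Cov}(f,g\cdot s)$ gives

$$\sum_u\operatorname{Cov}(f,s_u)^2\le\|\Sigma\|. \tag{6.2}$$

Under a pure law, $M/n$ concentrates at its mean. By (6.2) and induction, any fixed number of uniformly chosen coordinates are asymptotically independent. Reweighting by a density that is bounded in probability preserves purity, by (5.2). By (6.2), it changes the mean spins by $o(1)$ on average.

*Three coupled systems.* Write $G_n$ for the graph on $n$ vertices, and put

$$H_n(s)=t\sum_{uv\in G_n}s_us_v-\frac{t\lambda}{2n}M(s)^2,\qquad Z_n=\sum_se^{H_n(s)} .$$

Let $\phi_n=\mathbb E\log Z_n$, and let $e_n$ be the expected Gibbs average of $H_n/n$. Gibbs entropy is nonnegative, so

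$$\phi_n\ge ne_n. \tag{6.3}$$

The difference between $H_n$ and the exponent in (1.1) has oscillation $O(1+|E(G_n)|/n)$. By (5.1), the Gibbs law of $H_n$ conditioned on $s\cdot X>0$ is pure.

Let $G'$ be the block model on $[n]$ with probabilities $a/(n+1)$ and $b/(n+1)$. Define $Z'$ as above, using $G'$ and replacing $2n$ by $2(n+1)$. We obtain $G_{n+1}$ from $G'$ by adding a vertex. We obtain $G_n$ from $G'$ by adding an asymptotically Poisson$(d/2)$ number of edges, whose endpoints have weights $1+\theta X_uX_v$.

On the first $n$ spins, the three Gibbs laws have mutual densities bounded in probability. All three therefore concentrate on $\mathcal N$, are pure after orientation towards $X$, and have asymptotically the same mean spins. Orientation changes averages of bounded even functions by $o(1)$.

Let $\pi_n$ be the empirical law of labels and oriented mean spins in the system $G'$. From any subsequence, extract a further one along which $\pi_n$ converges in distribution to a random $\pi$. Concentration on $\mathcal N$ gives $\int(1-xm)\,d\pi\le2\delta_0$.

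*The limit is a fixed point.* By purity, the new vertex of $G_{n+1}$ sees asymptotically independent neighboring spins and the field $-t\lambda\bar m$. Given $\pi_n$, its label and mean spin asymptotically have the law described by (6.1). The vertices of $G_{n+1}$ are exchangeable, and the empirical law of that system differs from $\pi_n$ by $o(1)$. For continuous $F$ and $f$, it follows that

$$\mathbb E\Big[F(\pi)\int f\,d\pi\Big]=\mathbb E\Big[F(\pi)\int f\,d(\mathsf T\pi)\Big].$$

Hence $\pi\in\mathcal P$ almost surely.

*The increments.* Let $u(m,m')$ be the mean of $ss'$ under $P_{m,m'}$, and put

$$z(m,m')=\cosh t+mm'\sinh t,\qquad Z_\star=\sum_{s_0=\pm1}e^{-t\lambda\bar ms_0}\prod_iz(s_0,m_i).$$

Purity gives the following limits along the subsequence:

$$\begin{aligned}\phi_{n+1}-\mathbb E\log Z'&\to\mathbb E\log Z_\star,\\ \phi_n-\mathbb E\log Z'&\to\mathbb E\Big(\frac d2[\log z]_\pi-\frac{t\lambda}2\bar m^2\Big),\\ e_n&\to\mathbb E\Big(\frac d2[tu]_\pi-\frac{t\lambda}2\bar m^2\Big).\end{aligned} \tag{6.4}$$

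For the first two, write the ratio of partition functions as a Gibbs average in $G'$. Its logarithm is bounded by a constant times one plus the number of added edges, so it is uniformly integrable. For the third, sum over pairs and condition on the presence of the corresponding edge. This reweights the system without that edge by $e^{tss'}$.

Let $r(m,m')$ be the relative entropy of the second marginal of $P_{m,m'}$ with respect to a sign of mean $m'$. The Gibbs variational identity for one edge reads

$$\log z(m,m')=(tu-I)(m,m')-r(m,m')-r(m',m).$$

In the star defining $Z_\star$, the leaves are independent given $s_0$. The center has mean $m_0=\tanh Y$. The pair $(s_0,s_i)$ has law $P_{m_0^i,m_i}$, where $m_0^i=\tanh(Y-\omega(m_i))$. The same identity for the star is

$$\log Z_\star=h(m_0)-t\lambda\bar m\,m_0+\sum_i(tu-I-r)(m_0^i,m_i).$$

The Mecke formula for the Poisson process and the equation $\mathsf T\pi=\pi$ give

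$$\mathbb E[\log Z_\star\mid\pi]=\int h\,d\pi-t\lambda\bar m^2+d\,[tu-I-r]_\pi .$$

Substituting into (6.4), we find $\phi_{n+1}-\phi_n-e_n\to\mathbb ES(\pi)$ along the subsequence.

Suppose now that $\sup_{\mathcal P}S<-\eta<0$. The initial subsequence was arbitrary, so $\phi_{n+1}-\phi_n\le e_n-\eta$ for all large $n$. By (6.3),

$$\frac{\phi_{n+1}}{n+1}\le\frac{\phi_n}n-\frac\eta{n+1},$$

and hence $\phi_n/n\to-\infty$. But Jensen's inequality for the uniform law gives $\phi_n\ge n\log2-t\lambda/2$, a contradiction. □

### 6.2 The Bethe entropy is negative when $\Xi$ is large

**Proposition 6.2.** *If $\beta\theta\le1$ and $\Xi$ exceeds a sufficiently large absolute constant, then $\sup_{\pi\in\mathcal P}S(\pi)<0$.*

*Proof.* Here $\Xi=\beta\sqrt\kappa\,e^{-\kappa/2}$, so $\beta$ is large. Put $\eta=\kappa e^{-\kappa/2}$. Then $\theta\le1/\beta\le\eta$, $\delta_0\le\eta$ and $\beta\theta\le t\le2$. Fix $\pi\in\mathcal P$ and set $q=\int(1-m^2)\,d\pi$.

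*The edge term.* Since $t\le2$, the law $P_{m,m'}$ is within constant factors of the product law with means $m,m'$. Its covariance is

$$\frac{(1-m^2)(1-m'^2)\tanh t}{(1+mm'\tanh t)^2},$$

and its two variances are at most $C(1-m^2)$ and $C(1-m'^2)$. Its density with respect to the product of its own marginals is bounded. The mutual information is therefore at least a constant times the $\chi^2$-divergence, which for two signs equals the squared correlation. Thus $I(m,m')\ge ct^2(1-m^2)(1-m'^2)$, and

$$[I]_\pi\ge ct^2q^2. \tag{6.5}$$

*The mean of the field.* For $x_0=\pm1$, let $\psi_\pm$ be the conditional logarithmic moment generating function of $Y$. We have $|\omega|\le t$ and $t-|\omega(m)|\le Ct(1-|m|)$. Also $\int(1-|m|)\,d\pi\le2\delta_0$. Hence, for $|\xi|\le4\theta/t$,

$$\psi_\pm''(\xi)=d\int(1\pm\theta x)\,\omega(m)^2e^{\xi\omega(m)}\,d\pi=(1+O(\eta))\,dt^2. \tag{6.6}$$

The conditional means $\mu_\pm=\psi_\pm'(0)$ differ by at most $2d\theta t$. We claim that one of them has absolute value at most $d\theta t$. Otherwise they have the same sign, and for one value of $x_0$ the conditional mean of $x_0Y$ is below $-d\theta t$. By (6.6) and Chebyshev's inequality, $x_0Y<0$ then has conditional probability at least $1-2/\kappa$. Since $\pi=\mathsf T\pi$, this contradicts $\int(1-xm)\,d\pi\le2\delta_0$. In particular, $|\mu_\pm|\le3d\theta t$.

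*The law of the field near zero.* By (6.6), each $\psi_\pm$ has a critical point $\xi_\pm$ with $|\xi_\pm|\le4\theta/t\le1/2$. Put

$$w_\pm=\frac{e^{\psi_\pm(\xi_\pm)}}{t\sqrt d}.$$

Taylor's formula gives $\psi_\pm(\xi_\pm)\ge-(1+O(\eta))\mu_\pm^2/(2dt^2)$. Since $\kappa\eta\le1$, the claim above yields

$$\max\{w_+,w_-\}\ge\frac{c\,e^{-\kappa/2}}{t\sqrt d}. \tag{6.7}$$

Tilt the conditional law of $Y$ by $e^{\xi_\pm Y}$. The result is a centered compound Poisson law, with variance $(1+O(\eta))dt^2$ and jumps bounded by $t$. By the Berry–Esseen theorem, its distribution function is within $C/\sqrt d\le2C/(t\sqrt d)$ of the corresponding Gaussian one.

Every unit interval therefore has tilted mass at most $C/(t\sqrt d)$. Since $t\sqrt d\ge\beta\sqrt\kappa$ is large, there is also an absolute $C_2$ such that $[-C_2,C_2]$ has tilted mass at least $1/(t\sqrt d)$. Remove the tilt, using $|\xi_\pm|\le1/2$ and $h(\tanh y)\le C(1+|y|)e^{-2|y|}$. This gives

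$$\mathbb E[h(\tanh Y)\mid x_0=\pm1]\le Cw_\pm,\qquad \mathbb E[1-\tanh^2Y\mid x_0=\pm1]\ge cw_\pm .$$

Because $\pi=\mathsf T\pi$, these bounds and (6.7) imply

$$\int h\,d\pi\le Cq,\qquad dt^2q\ge c\,t\sqrt d\,e^{-\kappa/2}\ge c\,\Xi .$$

Together with (6.5), they give $S(\pi)\le q\,(C-c\,\Xi)$. For large $\Xi$ this is at most $-q\le-c\,\Xi/(dt^2)$, uniformly over $\mathcal P$. □

*Proof of Theorem 1.1(ii).* Under its hypotheses, Proposition 6.2 contradicts the conclusion of Proposition 6.1. Hence $\nu_\beta$ is not replica symmetric. □

## References

[ASS03] M. Aizenman, R. Sims, and S. L. Starr. Extended variational principle for the Sherrington–Kirkpatrick spin-glass model. *Physical Review B*, 68:214403, 2003.

[AT78] J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *Journal of Physics A*, 11:983–990, 1978.

[BC16] V. Bapst and A. Coja-Oghlan. Harnessing the Bethe free energy. *Random Structures & Algorithms*, 49(4), 2016.

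[BER26] A. S. Bandeira, A. El Alaoui, and A. Rödder. Mixing of Glauber dynamics on high overlap Gibbs measures. arXiv:2607.06813, 2026.

[CCKS15] A. Coja-Oghlan, O. Cooley, M. Kang, and K. Skubch. The minimum bisection in the planted bisection model. arXiv:1505.02985, 2015.

[CO06] A. Coja-Oghlan. A spectral heuristic for bisecting random graphs. *Random Structures & Algorithms*, 29(3), 2006.

[CP18] A. Coja-Oghlan and W. Perkins. Belief propagation on replica symmetric random factor graph models. *Annales de l'Institut Henri Poincaré D*, 5(2), 2018.

[Gal65] R. G. Gallager. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

[KSTZ26] S. Kumar, P. Sarkar, K. Tian, and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.

[Li26] Z. Li. Sampling in the replica symmetric regime: From $\mathbb Z_2$ synchronization to Sherrington–Kirkpatrick model. arXiv:2610.08199, 2026.

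[LMRW24] K. Liu, S. Mohanty, A. Rajaraman, and D. X. Wu. Fast mixing in sparse random Ising models. arXiv:2405.06616, 2024.

[PS26] V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

[SBM26] *Posterior sampling for the sparse two-community stochastic block model.* Preprint, 30 October 2026.

[SK75] D. Sherrington and S. Kirkpatrick. Solvable model of a spin-glass. *Physical Review Letters*, 35:1792–1796, 1975.

[Ton02] F. L. Toninelli. About the Almeida–Thouless transition line in the Sherrington–Kirkpatrick mean-field spin glass model. *Europhysics Letters*, 60(5):764–767, 2002.

[ZM14] P. Zhang and C. Moore. Scalable detection of statistically significant communities and hierarchies, using message passing for modularity. *Proceedings of the National Academy of Sciences*, 111(51):18144–18149, 2014.
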